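# Regularizing by the Previous Step: A Sharp Convergence Threshold for Preconditioned Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zeroth-order proximal method of Liu, Wang, Xiao and Liu is implemented with the regularization parameter $\sigma_k=c\|x_k-x_{k-1}\|$, a choice that its convergence theory does not cover. We determine how large $c$ must be when the Hessian model is asymptotically exact. For strongly convex losses with condition number $\kappa$ and $M$-Lipschitz Hessian, the threshold for global convergence is $(1+o(1))M\sqrt{\kappa/54}$, and the lower bound comes from an attracting four-cycle in one dimension. We then classify all rules that use a monotone norm of the last $m$ step lengths. The threshold has order $M\sqrt\kappa$ for weighted maxima with palindromic weights and is $O(M)$ for every other norm. With exact derivatives, these other rules also attain the $O(k^{-2})$ rate of the cubic Newton method on convex problems.

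## 1 Introduction

Derivative-free methods often build a quadratic model from function values and damp it before taking a step [1]. This paper studies one way of choosing the damping for the composite problem
$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+r(x).\tag{1}$$
Unless stated otherwise, the following conditions are in force.

**Assumption 1.**

1. The loss $f$ is twice continuously differentiable, $\mu I\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $M$-Lipschitz, where $\mu,M>0$.
2. The regularizer $r:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

### 1.1 Existing Works

For $r=0$, the cubic Newton method of Nesterov and Polyak [2] shifts the Hessian by a multiple of $M\|x_{k+1}-x_k\|$. It has rate $O(k^{-2})$ on convex problems, and Doikov and Grapiglia [3] give a zeroth-order implementation. The shift is implicit, since it depends on the step being computed. Mishchenko [4] and Doikov and Nesterov [5] obtained the same rate with an explicit shift proportional to $\sqrt{M\|\nabla f(x_k)\|}$; see [6] for a recent Hessian-free method with this rate. The analyses in [2, 4, 5] use a shift that dominates a multiple of $M\|x_{k+1}-x_k\|$ at every iteration, so the objective always decreases.

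The preceding iteration has been used to select finite-difference intervals [7] and the stepsizes of optimistic second-order methods [8]. Two techniques below also have precedents. Potentials containing past steps appear in Malitsky and Mishchenko [9]. An attracting cycle on a univariate strongly convex function was used against the heavy-ball method by Lessard, Recht and Packard [10]. Finally, on affine functions our rules include reciprocal and max-type difference equations of the kind studied in [11].

### 1.2 Motivation

The method IPZOPM of Liu, Wang, Xiao and Liu [12] forms the estimates
$$\mathcal G_\delta(x)=\sum_{i=1}^n\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta}e_i,\qquad \mathcal H_\delta(x)=\sum_{i=1}^n\frac{f(x+\delta e_i)+f(x-\delta e_i)-2f(x)}{\delta^2}e_ie_i^\top .$$
With $g_k=\mathcal G_{\delta_k}(x_k)$ and $H_k=\mathcal H_{\delta_k}(x_k)$, it computes
$$x_{k+1}=\arg\min_y\ \langle g_k,y-x_k\rangle+\tfrac12\langle(H_k+\sigma_kI)(y-x_k),y-x_k\rangle+r(y).\tag{2}$$
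The theorem in [12] keeps $\sigma_k$ above $2L$. The experiments instead take $\delta_k=(k+1)^{-1/2}$ and
$$\sigma_k=c\,\|x_k-x_{k-1}\|\tag{3}$$
with $c=5000$.

Rule (3) is cubic regularization delayed by one iteration, which suggests that a fixed multiple of $M$ should be a sufficient value of $c$. On the other hand, a short step weakens the damping of the next one, and the objective can increase. We know of no convergence theorem or counterexample for this rule, and we ask:

*How large must $c$ be for (3) to converge, and does the answer change if more steps are remembered?*

### 1.3 Contribution

We answer both questions for asymptotically exact Hessian models. This setting includes the proximal Newton method for arbitrary $f$, and IPZOPM for separable $f$, in both cases with arbitrary $r$. For condition number $\kappa=L/\mu$, the critical constant in (3) is
$$c=(1+o(1))\,M\sqrt{\kappa/54}\qquad(\kappa\to\infty).$$
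In particular, no fixed multiple of $M$ suffices. The counterexample applies to IPZOPM with the parameters used in [12].

For longer memories we obtain a dichotomy. The maximum of the last $m$ step lengths still needs $c$ of order $M\sqrt\kappa$, however large $m$ is. The sum of the last two needs only $c=M$. Among monotone norms, the dependence on $\kappa$ occurs exactly for weighted maxima with palindromic weights.

### 1.4 Organization

Section 2 defines the rules and their critical constants. Section 3 proves convergence above the thresholds, and Section 4 constructs cycles below them. Section 5 concludes.

## 2 Proximal Methods with Lagged Regularization

### 2.1 Basic notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x^*$ for a minimizer of (1), and $h^*=h(x^*)$. The steps and their lengths are $d_k=x_{k+1}-x_k$ and $s_k=\|d_k\|$.

A *window norm* is a norm $N$ on $\mathbb R^m$ that is nondecreasing in each coordinate on $\mathbb R^m_+$. A constant factor can be moved into $c$, so we assume $N(t)\ge\|t\|$. Put
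$$w_j=N(e_j),\qquad \nu=N(1,\dots,1),\qquad \Lambda=N(1/w_m,\dots,1/w_1).$$
Then $1\le w_j\le\nu$. We call $N$ a *palindromic maximum* if $N(t)=\max_jw_jt_j$ on $\mathbb R^m_+$ and $w_j=w_{m+1-j}$ for all $j$.

**Lemma 2.** *We have $\Lambda\ge1$, with equality if and only if $N$ is a palindromic maximum.*

*Proof.* Monotonicity gives $N(t)\ge\max_jw_jt_j$ for $t\ge0$. Hence $\Lambda\ge\max_jw_j/w_{m+1-j}\ge1$. If $\Lambda=1$, the weights are palindromic and $N(1/w_1,\dots,1/w_m)=1$. Monotonicity then gives $N(t)\le\max_jw_jt_j$ as well. The converse is immediate. ∎

### 2.2 Algorithm development

> **Algorithm 1.** Choose $c>0$, a window norm $N$, a point $x_0\in\operatorname{dom}r$, and numbers $s_{-1},\dots,s_{-m}>0$. For $k=0,1,\dots$:
>
> 1. Form a gradient estimate $g_k$ and a symmetric Hessian estimate $H_k$.
> 2. Set $\sigma_k=c\,N(s_{k-1},\dots,s_{k-m})$.
> 3. Solve (2) exactly and set $s_k=\|x_{k+1}-x_k\|$.

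Rule (3) is the case $m=1$, $N(t)=|t|$, which is a palindromic maximum. Denote the model errors by $\zeta_k=\|g_k-\nabla f(x_k)\|$ and $\tau_k=\|H_k-\nabla^2f(x_k)\|$.

**Assumption 3.** We have $\mu I\preceq H_k\preceq LI$ for all $k$, $\tau_k\to0$, and $\sum_k\zeta_k^2<\infty$.

Exact derivatives satisfy this assumption. So do the estimates of IPZOPM when $f(x)=\sum_if_i(x_i)$ and $\sum_k\delta_k^4<\infty$, which is the condition on the radii in [12]. Indeed, Taylor's formula gives $\zeta_k\le\sqrt nM\delta_k^2/6$ and $\tau_k\le M\delta_k/3$, and each diagonal entry of $\mathcal H_\delta$ is an average of values of $f_i''$.

Some accuracy of $H_k$ is necessary. Suppose $r=0$ and $f$ is a quadratic whose Hessian has unit diagonal and an eigenvalue $\lambda>2$. IPZOPM multiplies the corresponding component of $x_k-x^*$ by $1-\lambda/(1+\sigma_k)$. Convergence forces $\sigma_k\to0$, so it is impossible unless that component becomes exactly zero. This is the classical divergence of Jacobi's iteration. Assumption 3 excludes it and isolates the effect of the lag.

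We also use the *exact convex case*. Here $f$ is merely convex with $M$-Lipschitz Hessian, so that $\mu=0$ and $L=\infty$, and $\zeta_k=\tau_k=0$. A zero step then certifies optimality, so in this case we assume all steps are nonzero.

### 2.3 Critical ratio

**Definition 4.** The *critical ratio* $\gamma_N(\kappa)$ is the supremum of $c/M$ over all runs of Algorithm 1 that satisfy Assumptions 1 and 3 with $L/\mu\le\kappa$ and do not converge to $x^*$. It is zero if there are no such runs. For rule (3) we write $\gamma_1(\kappa)$.

The supremum ranges over all dimensions, regularizers and initial data. A Lipschitz constant can always be enlarged, so every ratio below $\gamma_N(\kappa)$ admits a nonconvergent run.

## 3 Convergence Properties

Let $\gamma=c/M$. Dividing $f,r,g_k,H_k$ and $\sigma_k$ by $c$ does not change the iterates. In the lemmas and proofs of this section we therefore take
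$$c=1,\qquad M=1/\gamma,\qquad \theta:=M/2 .$$

### 3.1 Basic estimates

The optimality condition of (2) gives
$$\xi_{k+1}:=-g_k-(H_k+\sigma_kI)d_k\in\partial r(x_{k+1}),\qquad v_{k+1}:=\nabla f(x_{k+1})+\xi_{k+1}\in\partial h(x_{k+1}).$$
For $s_k>0$, define
$$A_k=\langle\nabla f(x_k),d_k\rangle+r(x_{k+1})-r(x_k),\qquad \varphi_k(t)=s_k^{-2}\langle\nabla^2f(x_k+td_k)d_k,d_k\rangle .$$
The function $\varphi_k$ is $Ms_k$-Lipschitz with values in $[\mu,L]$, and
$$h(x_{k+1})-h(x_k)=A_k+s_k^2\int_0^1(1-t)\varphi_k(t)\,dt.\tag{4}$$

The first lemma collects standard estimates for a regularized Newton step; compare [4, 5].

**Lemma 5.** *Whenever the quantities involved are defined,*
$$\|v_{k+1}\|\le\big(\sigma_k+\min\{\theta s_k+\tau_k,L\}\big)s_k+\zeta_k,\tag{5}$$
$$(\mu+\sigma_k)s_k^2+\langle\xi_{k+1}-\xi_k,d_k\rangle\le(\|v_k\|+\zeta_k)s_k,\tag{6}$$
$$A_k\le-(\sigma_k+\varphi_k(0)-\tau_k)s_k^2+\zeta_ks_k.\tag{7}$$

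*Proof.* Let $\bar H_k=\int_0^1\nabla^2f(x_k+td_k)\,dt$. Then $v_{k+1}=(\bar H_k-H_k-\sigma_kI)d_k+\nabla f(x_k)-g_k$, which gives (5). For (6), take the inner product of
$$(H_k+\sigma_kI)d_k+\xi_{k+1}-\xi_k=-(g_k+\xi_k)$$
with $d_k$. For (7), use $r(x_{k+1})-r(x_k)\le\langle\xi_{k+1},d_k\rangle$. ∎

Fix $\eta\in(0,1/8]$ and set
$$\hat\sigma_k=\sigma_k+\eta\mu,\qquad q_k=(\hat\sigma_ks_k^2)^{1/3},\qquad \varepsilon_k=4(\zeta_k+\zeta_{k+1})^2/\mu .$$
The sequence $(\varepsilon_k)$ is summable, and
$$2(\zeta_k+\zeta_{k+1})s_k\le\tfrac\mu4s_k^2+\varepsilon_k.\tag{8}$$

**Lemma 6.** *The following hold for all large $k$. First,*
$$h(x_{k+1})-h(x_k)\le-q_k^3+\min\{Ms_k/6,\,L/2\}\,s_k^2+\varepsilon_k.\tag{9}$$
*Second, if $0\ne u\in\mathbb R^m_+$ and $u_j\sigma_{k-j}\le U$ for $1\le j\le m$, then*
$$s_k+(1-\eta)\mu\frac{s_k}{\hat\sigma_k}\le\frac U{N(u)}+\theta\hat\sigma_k.\tag{10}$$
*In the exact convex case, both hold for all $k\ge m$ with $\varepsilon_k=0$.*

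*Proof.* Inequality (9) is trivial if $s_k=0$. Otherwise the integral in (4) is at most $\varphi_k(0)/2+\min\{Ms_k/6,L/2\}$. Then (9) follows from (7) and (8) once $\tau_k\le\mu/8$.

The inner product in (6) is nonnegative, since $\partial r$ is monotone. Combining (5) and (6) therefore gives, for $t\ge1$,
$$(\mu+\sigma_t)s_t\le\sigma_{t-1}s_{t-1}+\theta s_{t-1}^2+\tau_{t-1}s_{t-1}+\zeta_{t-1}+\zeta_t .$$
Apply this for $t=k,\dots,k-j+1$, where $j\le m$. Since $\sum_{i=1}^ms_{k-i}^2\le\sigma_k^2$, for large $k$ we obtain
$$(\mu+\sigma_k)s_k\le\sigma_{k-j}s_{k-j}+\theta\sigma_k^2+o(1)(1+\sigma_k)\le\sigma_{k-j}s_{k-j}+\theta\hat\sigma_k^2 .$$
Put $Q=(\mu+\sigma_k)s_k-\theta\hat\sigma_k^2$. Then $Qu_j\le Us_{k-j}$ for every $j$. Hence $QN(u)\le U\sigma_k\le U\hat\sigma_k$, by monotonicity if $Q>0$ and trivially otherwise. Dividing by $\hat\sigma_kN(u)$ proves (10).

In the exact convex case the error terms are absent, and only $k\ge m$ is needed. ∎

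If $s_k\to0$, then $v_k\to0$ by (5), and strong convexity gives $x_k\to x^*$. Fix a sufficiently large $k_0$. Since $\hat\sigma_k\ge\eta\mu$, every nonconvergent run satisfies
$$X_T:=\sum_{k=k_0}^Tq_k^3\to\infty .$$
Bounding the minimum in (9) by the geometric mean and summing, we also have
$$X_T\le\sqrt{LM/12}\,\sum_{k=k_0}^Ts_k^{5/2}+O(1).\tag{11}$$
Here and in the sums below, $O(1)$ is bounded in $T$ for the given run.

### 3.2 The one-step rule

Inequality (11) is enough to identify the order of $\gamma_1$. The sharp constant requires one more observation. If a long step ends far up the opposite slope, the next step cannot be very short, and this strengthens the damping of the step after it. The next two lemmas quantify this effect.

**Lemma 7.** *If $\varphi:[0,1]\to[0,L]$ is $\lambda$-Lipschitz with $\lambda>0$, then*
$$\int_0^1(5-6t)\varphi(t)\,dt\le2\varphi(0)+4\sqrt{L\lambda/27}.$$

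*Proof.* Let $W(t)=(1-t)(2-3t)$ and $y=L/\lambda$. Integration by parts shows that the left side equals $2\varphi(0)+\int_0^1W\varphi'$.

On any interval $J$ we have $|\int_J\varphi'|\le\lambda\min\{|J|,y\}$. The positive superlevel sets of $W$ are intervals starting at $0$, and those of $-W$ are intervals centered at $5/6$. Integrating over the levels gives $\int_0^1W\varphi'\le\lambda\Psi(y)$, where
$$\Psi(y)=\Big(2y_1-\tfrac52y_1^2+y_1^3\Big)+\Big(\tfrac1{12}y_2-\tfrac14y_2^3\Big),\qquad y_1=\min\{y,\tfrac23\},\quad y_2=\min\{y,\tfrac13\}.$$
Since $\lambda\Psi(y)=\sqrt{L\lambda}\,\Psi(y)/\sqrt y$, it remains to maximize $\Psi(y)/\sqrt y$.

On $(0,1/3]$ this ratio equals $\sqrt y(5-3y)^2/12$, which is increasing. On $[1/3,2/3]$ it is decreasing, because
$$2y\Psi'(y)-\Psi(y)=\tfrac1{54}(3y-1)(90y^2-105y+1)\le0 .$$
For $y\ge2/3$, $\Psi$ is constant. The maximum is thus attained at $y=1/3$ and equals $4/\sqrt{27}$. ∎

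**Lemma 8.** *Suppose $\sigma_k=s_{k-1}$ and $M\le\eta/7$. For all large $k$,*
$$h(x_{k+1})-h(x_k)\le\frac23\sqrt{\frac{LM}{27}}\,s_k^{5/2}-\frac56q_k^3+\frac{1+\eta}6s_k^2s_{k+1}+\varepsilon_k.\tag{12}$$

*Proof.* If $s_k<4L/\eta$, then $Ms_k/6\le\frac13\sqrt{LMs_k/7}\le\frac23\sqrt{LMs_k/27}$, and (9) implies (12).

Now let $s_k\ge4L/\eta$, with $k$ so large that $\tau_k\le\mu/8$ and $\zeta_k+\zeta_{k+1}\le L^2$. Define
$$E_k=\langle\nabla f(x_{k+1}),d_k\rangle+r(x_{k+1})-r(x_k)=A_k+s_k^2\int_0^1\varphi_k .$$
We claim that
$$E_k\le(1+\eta)s_k^2s_{k+1}+(\zeta_k+\zeta_{k+1})s_k.\tag{13}$$
If $\sigma_k\ge L$, then (7) gives $E_k\le\zeta_ks_k$. Suppose $\sigma_k<L$. The subgradient inequalities
$$r(x_k)\ge r(x_{k+2})-\langle\xi_{k+2},d_k+d_{k+1}\rangle,\qquad r(x_{k+2})\ge r(x_{k+1})+\langle\xi_{k+1},d_{k+1}\rangle$$
imply
$$E_k\le\langle\nabla f(x_{k+1})+\xi_{k+2},d_k\rangle+\langle\xi_{k+2}-\xi_{k+1},d_{k+1}\rangle .$$
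Since $\sigma_{k+1}=s_k$, the first term is at most $((L+s_k)s_{k+1}+\zeta_{k+1})s_k$. By (5) and (6), the second is at most
$$(2Ls_k+\zeta_k+\zeta_{k+1})s_{k+1}\le3Ls_ks_{k+1}.$$
As $4L\le\eta s_k$, this proves (13).

Next, (4), (7) and Lemma 7 give
$$\begin{aligned}h(x_{k+1})-h(x_k)-\tfrac16E_k&=\tfrac56A_k+\tfrac16s_k^2\int_0^1(5-6t)\varphi_k(t)\,dt\\&\le\Big(\tfrac23\sqrt{LMs_k/27}-\tfrac56\sigma_k-\tfrac\mu2+\tau_k\Big)s_k^2+\zeta_ks_k .\end{aligned}$$
Inserting (13) and using (8) proves (12). ∎

**Theorem 9.** *For every $\kappa\ge1$ we have $\gamma_1(\kappa)\le\sqrt{\kappa/24}$. As $\kappa\to\infty$,*
$$\gamma_1(\kappa)\le\big(1+O(\kappa^{-1/8})\big)\sqrt{\kappa/54}.$$

*Proof.* Consider a nonconvergent run. Inequality (10) with $u=1$ and $U=s_{k-2}$ reads
$$s_k-s_{k-2}+(1-\eta)\mu s_k/\hat\sigma_k\le\theta\hat\sigma_k .$$
Multiply by $s_k^2$ and use the identity
$$s_k^2(s_k-s_{k-2})=\tfrac13(s_k^3-s_{k-2}^3)+z_k,\qquad z_k:=\tfrac13(s_{k-2}-s_k)^2(s_{k-2}+2s_k).$$
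Write $Y_T=\sum_{k=k_0}^Ts_k^3/\hat\sigma_k$ and $Z_T=\sum_{k=k_0}^Tz_k$. Summation gives
$$\tfrac13(s_T^3+s_{T-1}^3)+Z_T+(1-\eta)\mu Y_T\le\theta X_T+O(1).\tag{14}$$
By the Cauchy–Schwarz inequality and $X_T\to\infty$,
$$\sum_{k=k_0}^Ts_k^{5/2}\le\sqrt{X_TY_T}\le\bigg(\sqrt{\frac\theta{(1-\eta)\mu}}+o(1)\bigg)X_T.\tag{15}$$
Insert this into (11) and recall that $M\theta=1/(2\gamma^2)$. We obtain $\gamma^2\le\kappa/(24(1-\eta))$. Letting $\eta\to0$ proves the first claim.

For the second claim we may assume $\gamma\ge\sqrt{\kappa/54}$, so that $\theta=O(\kappa^{-1/2})$. Take $\eta=\theta^{1/4}$. For large $\kappa$ we have $\eta\le1/8$ and $M\le\eta/7$, so Lemma 8 applies.

For $x,b,a\ge0$,
$$x^2b\le\eta xb^2+(1+3\eta)ba^2+\eta^{-3}(x-a)^2x .$$
The first term suffices if $x\le\eta b$, and the second suffices if $(1-\eta)x\le a$. Otherwise $b<x/\eta$ and $x<(x-a)/\eta$, and the third suffices. Taking $(x,b,a)=(s_k,s_{k+1},s_{k+2})$ and using (14) gives
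$$\sum_{k=k_0}^{T-2}s_k^2s_{k+1}\le(1+4\eta)X_T+3\eta^{-3}Z_T\le(1+7\eta)X_T+O(1).$$
By (14) at $T$ and $T-1$, each of $s_{T-2}^3,s_{T-1}^3,s_T^3$ is at most $3\theta X_T+O(1)$. Hence $X_{T-2}\ge(1-6\theta-o(1))X_T$.

Now sum (12) over $k_0\le k\le T-2$, apply (15), divide by $X_T$, and let $T\to\infty$. This yields
$$\frac56(1-6\theta)\le\frac2{3\gamma}\sqrt{\frac\kappa{54(1-\eta)}}+\frac{(1+\eta)(1+7\eta)}6 .$$
Therefore $\gamma\le(1+O(\eta))\sqrt{\kappa/54}$, where $\eta=O(\kappa^{-1/8})$. ∎

### 3.3 Longer windows

We first show that no window norm has a critical ratio of larger order.

**Proposition 10.** *Every window norm satisfies $\gamma_N(\kappa)\le m\sqrt{\kappa/6}$.*

*Proof.* Consider a nonconvergent run and let $S_k=\max_{1\le j\le2m}s_{k-j}$. Apply (10) with $u=(1,\dots,1)$ and $U=\nu S_k$. Multiplying by $3s_k^2$ and using $3S_ks_k^2\le S_k^3+2s_k^3$ gives
$$s_k^3+3(1-\eta)\mu s_k^3/\hat\sigma_k\le S_k^3+3\theta q_k^3 .$$
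In particular, $S_{k+1}^3\le S_k^3+3\theta q_k^3$.

Split the indices $k\ge k_0$ into consecutive blocks $B_i$ of length $2m$, and let $t_i$ index a longest step of $B_i$. At the first index of $B_i$ we have $S_k=s_{t_{i-1}}$. Thus
$$s_{t_i}^3+3(1-\eta)\mu s_{t_i}^3/\hat\sigma_{t_i}\le s_{t_{i-1}}^3+3\theta\sum_{k\in B_i}q_k^3 .$$
If $T$ ends a block, it follows that $Y_T':=\sum_{t_i\le T}s_{t_i}^3/\hat\sigma_{t_i}$ satisfies $(1-\eta)\mu Y_T'\le\theta X_T+O(1)$. Moreover,
$$\sum_{k=k_0}^Ts_k^{5/2}\le2m\sum_{t_i\le T}s_{t_i}^{5/2}\le2m\sqrt{X_TY_T'} .$$
Inserting these bounds into (11), and letting $T\to\infty$ and then $\eta\to0$, gives $\gamma\le2m\sqrt{\kappa/24}$. ∎

When $\Lambda>1$, weakly damped steps shrink by roughly the factor $1/\Lambda$ each time they recur. This removes the need for strong convexity.

**Theorem 11.** *Suppose that one of the following holds:*

- *(a) $N$ is not a palindromic maximum and $c\ge3\big(\frac{\nu+1}{1-1/\Lambda}\big)^3M$;*
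- *(b) $\sigma_k=c(s_{k-1}+s_{k-2})$ and $c\ge M$.*

*Then $x_k\to x^*$ under Assumptions 1 and 3. In the exact convex case, if $h$ has bounded level sets, then $D=\sup_k\|x_k-x^*\|$ is finite and*
$$h(x_k)-h^*\le C_N\,cD^3/k^2\qquad(k\ge2m+1),$$
*where $C_N$ depends only on $N$.*

*Proof.* We construct $R_k\ge0$ such that $\Phi_k=h(x_k)-h^*+R_k$ satisfies
$$\Phi_{k+1}\le\Phi_k-\beta s_k^3+\varepsilon_k,\tag{16}$$
where $\beta>0$ depends only on $N$. The inequality will hold for large $k$, and for all $k\ge m+1$ in the exact convex case.

*Case (a).* Put $\rho=1/\Lambda$, which is less than $1$ by Lemma 2, and let $k'=k-m-1$. We claim that
$$s_k\le\rho s_{k'}+(\nu+1)(q_k+q_{k'}).\tag{17}$$
If $s_k\le\hat\sigma_k$, then $s_k\le q_k$ and there is nothing to prove. Otherwise $\sigma_k\le\hat\sigma_k\le q_k$.

For $1\le j\le m$, the window defining $\sigma_{k-j}$ contains $s_{k'}$ in position $m+1-j$. Each of its other entries lies in the window of $\sigma_k$ or of $\sigma_{k'}$, and so is at most $\max\{\sigma_k,\sigma_{k'}\}$. Hence
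$$\sigma_{k-j}\le w_{m+1-j}\big(s_{k'}+\nu\max\{\sigma_k,\sigma_{k'}\}\big).$$
If $\sigma_{k'}\le q_{k'}$, then (10) with $u_j=1/w_{m+1-j}$ proves (17), since $N(u)=\Lambda$ and $\theta\le1$. If $\sigma_{k'}>q_{k'}$, then $s_{k'}\le q_{k'}$. In this case (17) follows from (10) with $u=e_1$ and $U=\sigma_{k-1}\le\nu\max\{s_{k'},\sigma_k\}$.

By convexity of the cube, (17) implies
$$s_k^3\le\rho s_{k'}^3+K(q_k^3+q_{k'}^3),\qquad K=4(\nu+1)^3/(1-\rho)^2 .$$
Set $R_k=\frac1{2K}\sum_{j=1}^{m+1}(\rho s_{k-j}^3+Kq_{k-j}^3)$. Then
$$R_{k+1}-R_k\le q_k^3-\frac{1-\rho}{2K}s_k^3 .$$
The hypothesis on $c$ gives $M/6\le(1-\rho)/(4K)$. Adding (9) proves (16) with $\beta=(1-\rho)/(4K)$.

*Case (b).* Apply (10) with $u=(\sigma_{k-2},\sigma_{k-1})$ and $U=\sigma_{k-1}\sigma_{k-2}$, using $u=e_1$ if both entries vanish. Since $\theta\le1/2$,
$$s_k\le\tfrac12\hat\sigma_k+\tfrac14(\sigma_{k-1}+\sigma_{k-2})\le\tfrac34\hat\sigma_k+\tfrac12s_{k-3}+\tfrac14s_{k-4}.$$
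Multiplying by $s_k^2$ and using $3ab^2\le a^3+2b^3$ gives
$$q_k^3\ge\tfrac23s_k^3-\tfrac29s_{k-3}^3-\tfrac19s_{k-4}^3 .$$
Together with (9), this proves (16) for $R_k=\frac13(s_{k-1}^3+s_{k-2}^3+s_{k-3}^3)+\frac19s_{k-4}^3$ and $\beta=1/6$.

*Consequences of (16).* In both cases $\sum_ks_k^3<\infty$, which proves convergence under Assumptions 1 and 3.

In the exact convex case, $\Phi_k$ is nonincreasing for $k\ge m+1$, so $D<\infty$. Let $\ell=2m+1$ and $k\ge\ell$, and put $S=\max_{1\le j\le\ell}s_{k-j}\le2D$. By (5),
$$h(x_k)-h^*\le D\|v_k\|\le(\nu+1)DS^2 .$$
Since $R_k$ is at most a constant times $S^3$, we get $\Phi_k\le CDS^2$ with $C=C(N)$. The numbers $\phi_i=\Phi_{i\ell}/D^3$ therefore satisfy
$$\phi_i\le4C\quad(i\ge1),\qquad \phi_{i-1}-\phi_i\ge\beta(\phi_i/C)^{3/2}\quad(i\ge2).$$
Treating the cases $\phi_i\le\phi_{i-1}/2$ and $\phi_i>\phi_{i-1}/2$ separately gives
$$\phi_i^{-1/2}-\phi_{i-1}^{-1/2}\ge\min\Big\{\frac{\sqrt2-1}{2\sqrt C},\ \frac\beta{2(2C)^{3/2}}\Big\}.$$
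Thus $\phi_i=O(i^{-2})$. Monotonicity of $\Phi_k$ covers the remaining indices, and undoing the normalization restores the factor $c$. ∎

## 4 Cycling Examples

Throughout this section $n=1$ and $r=0$, so the diagonal of the Hessian is the whole Hessian. We no longer normalize $c$.

### 4.1 An attracting cycle for the one-step rule

For $\kappa\ge7$, define the positive number
$$\underline\gamma(\kappa)=\frac{2\kappa^2-6\kappa+1}{6\kappa\sqrt{6\kappa+1}}-\frac16=\sqrt{\frac\kappa{54}}-O(1).$$

**Proposition 12.** *Let $\kappa\ge7$, $0<c\le\underline\gamma(\kappa)M$ and $\delta_k\to0$. There is a univariate $f$ satisfying Assumption 1 with $L/\mu=\kappa$ for which IPZOPM with rule (3) converges to a four-cycle from a nonempty open set of initial data $(x_0,\sigma_0)$. The same holds with exact derivatives.*

*Proof.* We first take $M=1$, $c=\underline\gamma(\kappa)$ and exact derivatives. Put
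$$a=3\kappa,\qquad b=\sqrt{6\kappa+1},\qquad p=\frac{a-b}2,\qquad y=\frac{a+b}2 .$$
Then $1<b<\kappa<p$. Let $f$ be the even function with $f(0)=0$ and
$$f''(x)=\min\big\{\kappa,\ \max\{1,\ \big||x|-p\big|\}\big\}.$$
It satisfies Assumption 1 with $\mu=M=1$ and $L=\kappa$. Also $f''(p)=1$ and $f''(y)=b$. Integration and the definition of $c$ give
$$f'(p)=\kappa p-\frac{\kappa^2-1}2=a(1+cb),\qquad f'(y)=f'(p)+\frac{b^2+1}2=b(b+ca).$$
After a step of length $a$, the step from $y$ therefore has length $b$. After a step of length $b$, the step from $p$ has length $a$. By symmetry we obtain the cycle
$$y\ \to\ p\ \to\ -y\ \to\ -p\ \to\ y .$$

To prove attraction, consider a previous step length $s$ and a current point $x$ near $(a,y)$. The next two step lengths are
$$s'=\frac{f'(x)}{f''(x)+cs},\qquad s''=\frac{f'(x-s')}{1+cs'} .$$
Two steps followed by a reflection define the map $F(s,x)=(s'',\,s'+s''-x)$. It fixes $(a,y)$ and is smooth nearby.

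Let $\chi=cb/(b+ca)$. Since $f''(y)=b$ and $f'''(y)=1$, the differentials at the fixed point are
$$ds'=-\chi\,ds,\qquad ds''=\frac{dx+(1+ca)\chi\,ds}{1+cb}.$$
The Jacobian $J$ of $F$ thus satisfies
$$\operatorname{tr}J=-\frac{(b-1)\chi}{1+cb},\qquad \det J=-\frac{ca\chi}{1+cb},\qquad |\operatorname{tr}J|+|\det J|<\frac{cb}{1+cb}<1 .$$
Both eigenvalues lie in the open unit disc. Hence $F$ is a contraction on a small ball around $(a,y)$ in a suitable norm.

The function $f$ is quadratic near $\pm p$ and cubic near $\pm y$. Finite differences with small radii at most $\delta$ therefore perturb $F$ by $O(\delta^2)$, uniformly on the ball. If $\sup_k\delta_k$ is small, the ball remains invariant. Since $\delta_k\to0$, the iterates then converge to the cycle.

It remains to rescale. Replacing $f$ by $t^3f(\cdot/t)$ preserves $M$ and $\kappa$ and, for the same $c$, multiplies orbits and admissible radii by $t$. A large $t$ accommodates the given sequence $(\delta_k)$. Finally, multiplying $f$ by $c/\underline\gamma(\kappa)\le M$ treats general $c$ and $M$. ∎

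The proposition applies to $c=5000$ and $\delta_k=(k+1)^{-1/2}$, for any $M>0$ and all sufficiently large $\kappa$. The failure does not require a small initial damping. The cycle can be entered with $\sigma_0=3\underline\gamma(\kappa)L$, which for large $\kappa$ exceeds the value $4L$ that suffices for the theory in [12].

### 4.2 Cycles for palindromic maxima

**Proposition 13.** *If $N$ is a palindromic maximum, then $\gamma_N(\kappa)\ge c_N\sqrt\kappa$ for all large $\kappa$, where $c_N>0$ depends only on $N$. The same example works with exact derivatives and with finite differences of radii $\delta_k\le1$.*

*Proof.* Let $C_0=\nu(3m+6)$ and put
$$a=4\kappa,\qquad b=C_0\sqrt\kappa,\qquad b_j=b/w_j,\qquad B=\sum_{j=1}^mb_j,\qquad p=\frac{a-B}2 .$$
Take $\kappa$ so large that $B\le\kappa$ and $\nu b\le a$. Define $y_{m+1}=p$ and $y_j=y_{j+1}+b_j$, so that $y_1=a-p$.

For $j=m,\dots,1$ in turn, choose $t_j\in(0,\sqrt\kappa)$ such that
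$$(1+t_j)b_j=a+(y_j-p)+\sum_{i>j}(2t_i+t_i^2)+t_j+\tfrac12t_j^2.\tag{18}$$
Such a number exists by continuity. At $t_j=0$ the left side is smaller. At $t_j=\sqrt\kappa$ it is at least $(3m+6)\kappa$, while the right side is at most $(3m+5)\kappa$.

Let $f$ be even with $f(0)=0$ and, for $x\ge0$,
$$f''(x)=1+(\kappa-1-x)_++\sum_{j=1}^m\min\big\{t_j,\ (t_j+1-|x-y_j|)_+\big\}.$$
The bumps have disjoint supports, because $b_j\ge9\sqrt\kappa$ and $p\ge3\kappa/2$. Thus Assumption 1 holds with $\mu=M=1$ and $L=\kappa$. Moreover, $f$ is quadratic within distance $1$ of each of $\pm y_1,\dots,\pm y_{m+1}$, so the finite differences at these points are exact.

Define $c$ by $f'(p)=a(1+cb)$. Since $f'(p)=p+(\kappa-1)^2/2$,
$$c=(1+o(1))\frac{\sqrt\kappa}{8C_0}.$$
Equation (18) says that $f''(y_j)b_j=a+f'(y_j)-f'(p)$. Equivalently,
$$f'(y_j)=b_j\big(f''(y_j)+cw_ja\big).$$

Start at $y_1$ with the window $(a,b_m,\dots,b_2)$. At the $j$th step, $a$ occupies position $j$ and determines the maximum, so the damping is $cw_ja$. The method therefore moves from $y_j$ to $y_{j+1}$. At $p$ the window is $(b_m,\dots,b_1)$, whose norm is $b$ because the weights are palindromic. The next step has length $a$ and ends at $-y_1$. By symmetry the run is periodic. ∎

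Combining Theorems 9 and 11 with Propositions 10, 12 and 13 answers the question of Section 1.2.

**Theorem 14.** *As $\kappa\to\infty$,*
$$\gamma_1(\kappa)=(1+o(1))\sqrt{\kappa/54}.$$
*For every window norm $N$, we have $\gamma_N(\kappa)=\Theta(\sqrt\kappa)$ if $N$ is a palindromic maximum, and $\sup_\kappa\gamma_N(\kappa)<\infty$ otherwise. These statements remain true if Definition 4 is restricted to exact derivatives, or to IPZOPM on separable losses with $\delta_k=(k+1)^{-1/2}$.*

## 5 Conclusion

Delaying cubic regularization by one iteration raises the required constant from order $M$ to asymptotically $M\sqrt{\kappa/54}$. Among monotone norms of recent step lengths, this loss occurs only for palindromic maxima. The rule
$$\sigma_k=M\big(\|x_k-x_{k-1}\|+\|x_{k-1}-x_{k-2}\|\big)$$
removes it without a line search or additional function evaluations.

Two questions are not settled here. The first concerns nonseparable losses, such as those in the experiments of [12], where the diagonal model is not asymptotically exact. It would be useful to know when averages of the oscillating iterates recover the minimizer. The second is to classify rules that skip some recent steps, which are given by seminorms and fall outside Lemma 6.
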